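# The Price of Sparse and Low-Rank Iterates in Composite Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online learners that must play points of sparsity or rank at most $s$ while competing with points of sparsity or rank at most $k\le s$. For $L$-smooth, $\mu$-strongly convex losses that are fixed in advance and satisfy a gradient bound, a randomly rounded form of composite mirror descent has expected regret at most $\frac T2(Lk/s-\mu)_+\|u\|^2+O(\sqrt T)$ against $u$. In high dimension, no black-box learner can reduce the leading coefficient by a constant without exponentially many oracle calls. The threshold for vanishing average regret is therefore $s=\kappa k$, where $\kappa=L/\mu$. A constant factor above it, the regret is logarithmic. We approach the same threshold in stochastic and batch optimization under restricted curvature assumptions, and we determine the corresponding leading term for separable nonconvex penalties.

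## 1 Introduction and Problem Statement

The $\ell_1$-norm and the trace norm are used in learning mainly as substitutes for the number of nonzero weights and the rank. Write $\|w\|_0$ for either quantity. The problem they stand in for is

$$\min_{\|u\|_0\le k}\ \sum_{t=1}^T\phi_t(u),\qquad \phi_t(w)=f_t(w)+\frac\mu2\|w\|^2, \tag{1}$$

where the $f_t$ are convex and $\mu\ge0$. The COMID algorithm of Duchi, Shalev-Shwartz, Singer and Tewari (2010) leaves a convex regularizer unlinearized so that its iterates can be sparse. Its guarantee, however, concerns the convex substitute. It does not say how many nonzero weights, or how large a rank, a learner needs in order to compete with the solution of Eq. (1).

We answer this question when each $\phi_t$ is $L$-smooth. Suppose that every played point must satisfy $\|w_t\|_0\le s$, and let

$$R(T,u)=\mathbb E\sum_{t=1}^T\big[\phi_t(w_t)-\phi_t(u)\big].$$

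If $\|\nabla f_t\|\le G$, then one gradient per round, taken at the played point, suffices for

$$R(T,u)\le\frac T2\Big(\frac{Lk}{s}-\mu\Big)_+\|u\|^2+GD\sqrt T\qquad\text{whenever }\|u\|_0\le k,\ \|u\|\le D. \tag{2}$$

The coefficient of $T$ is optimal for black-box methods, including its constant. When $d/k$ is large, improving it by a fixed amount takes $(d/k)^{\Omega(k)}$ oracle calls in $\mathbb R^d$ and $e^{\Omega(dk)}$ calls for $d\times d$ matrices. This holds even if the loss never changes and dense queries are allowed.

Our starting point is a device that Duchi et al. use for convenience: moving the strong convexity of the losses into the regularizer. For a nonconvex constraint this move has real content. The set $\{\|u\|_0\le k\}$ has the whole space as its convex hull, but the quadratic restricted to this set has a nontrivial convex envelope. We run COMID with that envelope and play an unbiased sparse rounding of each iterate. The excess of the envelope over the quadratic pays for the variance of the rounding once $s\ge\kappa k$.

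After reviewing earlier work and fixing notation, we prove Eq. (2) in Section 4, together with a version for separable penalties. Section 5 gives logarithmic regret for $\mu>0$ and $s\ge(1+\varepsilon)\kappa k$. Section 6 treats a fixed objective whose curvature is controlled only between points of sparsity or rank $O(\kappa k/\varepsilon)$. It gives outputs of sparsity or rank $\lceil(1+\varepsilon)^2\kappa k\rceil$, at a $1/T$ rate with noisy gradients and a linear rate with exact ones. Section 7 contains the lower bounds, and Section 8 gives explicit updates and examples.

Our sparsity guarantees concern the points that are played, queried or returned. The internal state may be dense, and the matrix algorithms use singular value decompositions.

## 2 Related Work

Truncated gradient (Langford et al., 2009), regularized dual averaging (Xiao, 2010) and COMID bound regret for convex regularizers. Eventual identification of the support has been studied under nondegeneracy assumptions (Lee and Wright, 2012; Duchi and Ruan, 2021). Agarwal et al. (2012), Steinhardt et al. (2014) and Ilandarideva et al. (2022) obtain fast rates when the population minimizer is sparse or nearly so. Gerchinovitz (2013) and Gaillard and Wintenberger (2018) bound regret in terms of the sparsity of the comparator. We constrain the learner itself, and the unconstrained minimizer may be dense. In the harder model where few features are observed, Foster et al. (2016) prove computational hardness, and Kale et al. (2017) give algorithms under restricted isometry assumptions.

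The closest results concern a single objective.

- Greedy selection needs $O(\kappa k\log(1/\delta))$ coordinates for accuracy $\delta$ (Shalev-Shwartz et al., 2010). Shalev-Shwartz et al. (2011) study greedy methods for matrices.
- Iterative hard thresholding needs sparsity or rank $O(\kappa^2k)$ (Jain et al., 2014). Stochastic variants have the same dependence (Zhou et al., 2018), and Liu and Barber (2020) describe the limits of thresholding operators.
- The best bounds we know are those of Axiotis and Sviridenko (2021, 2022): sparsity $O(\kappa k)$ and rank $O(k(\kappa+\log(1/\delta)))$.

We remove the dependence of the rank on the accuracy, identify the leading constant as one, and obtain the same threshold with stochastic and adversarial losses. Axiotis and Sviridenko conjecture that linear dependence on $\kappa$ is essentially necessary in polynomial time. Our lower bound is an unconditional black-box counterpart of that conjecture. It does not address explicitly given least-squares instances, where hardness rests on complexity assumptions (Foster et al., 2015).

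Several ingredients are known. The convex envelope above is the squared $k$-support norm (Argyriou et al., 2012), whose variational and spectral forms appear in McDonald et al. (2016). Pilanci et al. (2015) study this relaxation and its randomized rounding for ridge-regularized problems. Random sparsification with error $O(1/s)$ goes back to Maurey; see Shalev-Shwartz et al. (2010). Unbiased sampling of coordinates and singular vectors is used in gradient compression (Wangni et al., 2018; Wang et al., 2018). The envelopes of separable penalties are proximal hulls (Rockafellar and Wets, 1998; Carlsson, 2019). Turning the gap of a relaxation into an oracle lower bound follows the approach of Vondrák (2013) for submodular maximization.

## 3 Notation and Setting

We work in $\mathbb R^d$, or in $\mathbb R^{d\times d'}$ with $d\le d'$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Every point has a decomposition $y=\sum_{i=1}^d\sigma_i(y)a_i$ with $\sigma_1(y)\ge\dots\ge\sigma_d(y)\ge0$. The orthonormal *atoms* $a_i$ are signed coordinate vectors, or the rank-one terms of a singular value decomposition. The number of nonzero $\sigma_i(y)$ is $\|y\|_0$, and in both cases we call $y$ *$s$-sparse* if $\|y\|_0\le s$.

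We write $P_s(y)$ for a nearest $s$-sparse point, obtained by keeping the $s$ leading terms. We also use the norm
$$\|y\|_{(k)}=\Big(\sum_{i\le k}\sigma_i(y)^2\Big)^{1/2}\le\min\big\{\|y\|,\sqrt k\,\sigma_1(y)\big\}.$$
Throughout, $1\le k<d$ and $0/0=0$.

Unless stated otherwise, each $f_t$ is convex with $\beta$-Lipschitz gradient. We put $L=\beta+\mu>0$ and $\kappa=L/\mu$, with $\kappa=\infty$ if $\mu=0$. These constants are known to the learner. The losses are fixed before play begins, and after playing $w_t$ the learner sees $g_t=\nabla f_t(w_t)$. A *rounding* of $x$ is a finitely supported random point $w$ with $\mathbb Ew=x$.

Randomization is necessary. Against a deterministic learner in $\mathbb R^d$ with $d>s$ and $\mu>0$, take $f_t(w)=-Gw_i$, where $i\le s+1$ is a coordinate missing from $w_t$. The learner's losses are nonnegative, while some $1$-sparse point has total loss at most $-TG^2/(2\mu(s+1)^2)$.

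## 4 Rounded Composite Mirror Descent

Let $r$ be closed and convex, with values in $[0,\infty]$ and $r(0)=0$. Starting from $x_1=0$, we play a rounding $w_t$ of $x_t$ and set

$$x_{t+1}=\operatorname*{argmin}_x\ \eta\langle g_t,x\rangle+\tfrac12\|x-x_t\|^2+\eta r(x). \tag{3}$$

The gradient in Eq. (3) is taken at $w_t$, so it is a biased estimate of $\nabla f_t(x_t)$. Our first lemma shows that the bias and the rounding together cost only $\beta/2$ times the variance.

**Lemma 1** *Let $f$ be convex with $\beta$-Lipschitz gradient, and let $w$ be a rounding of $x$. For every $u$,*
$$\mathbb Ef(w)-f(u)\le\mathbb E\langle\nabla f(w),x-u\rangle+\frac\beta2\,\mathbb E\|w-x\|^2 .$$

**Proof:** The case $\beta=0$ is immediate. Otherwise put $z=\nabla f(w)-\nabla f(u)$. By Nesterov (2004, Theorem 2.1.5),
$$\begin{aligned}
f(w)-f(u)&\le\langle\nabla f(w),w-u\rangle-\frac{\|z\|^2}{2\beta}\\
&=\langle\nabla f(w),x-u\rangle+\langle\nabla f(u),w-x\rangle+\langle z,w-x\rangle-\frac{\|z\|^2}{2\beta}.
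\end{aligned}$$
The second term has mean zero, and the last two sum to at most $\frac\beta2\|w-x\|^2$. ■

This gives a regret bound in which the learner pays an arbitrary penalty, convex or not.

**Theorem 2** *Let $\rho$ take values in $[0,\infty]$. Suppose that for every $x\in\operatorname{dom}r$ the rounding used by the algorithm satisfies*
$$\mathbb E\rho(w)+\frac\mu2\|x\|^2+\frac L2\,\mathbb E\|w-x\|^2\le r(x)+c. \tag{4}$$
*If $\|g_t\|\le G$ and $\eta=D/(G\sqrt T)$, then for every $u$ with $\|u\|\le D$,*
$$\mathbb E\sum_{t=1}^T\big[\phi_t(w_t)+\rho(w_t)\big]\le\sum_{t=1}^T\big[f_t(u)+r(u)\big]+cT+GD\sqrt T .$$

**Proof:** Since $\mathbb E\|w\|^2=\|x\|^2+\mathbb E\|w-x\|^2$, Lemma 1 and Eq. (4), applied conditionally on the past, give
$$\mathbb E\big[\phi_t(w_t)+\rho(w_t)\big]-f_t(u)\le\mathbb E\big[\langle g_t,x_t-u\rangle+r(x_t)\big]+c. \tag{5}$$
The rest is the argument of Duchi et al. (2010, Theorem 2). The objective in Eq. (3) is $1$-strongly convex, so
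$$\eta\big[\langle g_t,x_{t+1}-u\rangle+r(x_{t+1})-r(u)\big]\le\tfrac12\|u-x_t\|^2-\tfrac12\|u-x_{t+1}\|^2-\tfrac12\|x_{t+1}-x_t\|^2 .$$
Add $\eta\langle g_t,x_t-x_{t+1}\rangle\le\frac12\eta^2G^2+\frac12\|x_{t+1}-x_t\|^2$ and sum over $t$. As $r(x_1)=0\le r(x_{T+1})$,
$$\sum_{t=1}^T\big[\langle g_t,x_t-u\rangle+r(x_t)-r(u)\big]\le\frac{D^2}{2\eta}+\frac{\eta G^2T}2=GD\sqrt T .$$
Combining this with Eq. (5) proves the theorem. ■

To obtain sparse roundings, we start from fractional weights on the atoms and multiply their odds by a factor $\gamma$.

**Lemma 3** *Let $x=\sum_ix_ia_i$ with orthonormal atoms. Let $\pi\in[0,1]^d$ satisfy $\pi_i>0$ whenever $x_i\ne0$, and let $\gamma\ge1$. There is a rounding $w$ of $x$ such that*
$$\|w\|_0\le\Big\lceil\gamma\sum_i\pi_i\Big\rceil\quad\text{always},\qquad \mathbb E\|w-x\|^2=\frac1\gamma\Big(\sum_i\frac{x_i^2}{\pi_i}-\|x\|^2\Big).$$

**Proof:** Put $p_i=\gamma\pi_i/(1+(\gamma-1)\pi_i)$, so that $p_i\le\min\{1,\gamma\pi_i\}$. We use systematic sampling (Madow, 1949). Place half-open intervals of lengths $p_1,\dots,p_d$ end to end, draw $U$ uniformly from $[0,1)$, and let $S$ index the intervals that meet $U+\mathbb Z$. Then $\Pr(i\in S)=p_i$ and $|S|\le\lceil\sum_ip_i\rceil$.

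The point $w=\sum_{i\in S}(x_i/p_i)a_i$ has mean $x$ and variance $\sum_{x_i\neq0}x_i^2(1/p_i-1)$. Finally, $1/p_i-1=(1/\pi_i-1)/\gamma$. ■

The $k$-support norm and its spectral version are given by (McDonald et al., 2016)
$$N_k(x)^2=\min\Big\{\sum_i\sigma_i(x)^2/\pi_i\ :\ \pi\in[0,1]^d,\ \sum_i\pi_i\le k\Big\}. \tag{6}$$
From this formula, $N_k(x)\ge\|x\|$, with equality if $x$ is $k$-sparse.

**Theorem 4** *Let $s\ge k$ and $\mu'=\max\{\mu,Lk/s\}$. Run Eq. (3) with $r=\frac{\mu'}2N_k^2$ and $\eta=D/(G\sqrt T)$. Round by Lemma 3, using $\gamma=s/k$ and the optimal weights in Eq. (6). If $\|g_t\|\le G$, then every $w_t$ is $s$-sparse and Eq. (2) holds. In particular, $R(T,u)\le GD\sqrt T$ when $s\ge\kappa k$.*

**Proof:** Lemma 3 gives the sparsity bound, and also
$$\frac\mu2\|x\|^2+\frac L2\,\mathbb E\|w-x\|^2=\frac\mu2\|x\|^2+\frac{Lk}{2s}\big(N_k(x)^2-\|x\|^2\big)\le r(x).$$
Thus Eq. (4) holds with $\rho=0$ and $c=0$. For $k$-sparse $u$ we have $f_t(u)+r(u)=\phi_t(u)+\frac12(\mu'-\mu)\|u\|^2$. Apply Theorem 2. ■

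We next let the learner and the comparator pay separable penalties on $\mathbb R^d$. Let $\rho,\bar\rho:\mathbb R\to[0,\infty]$ be lower semicontinuous and vanish at zero. We extend them to vectors by summing over coordinates. For $a>0$ define
$$Q_a\rho(x)=\inf\Big\{\mathbb E\big[\rho(\zeta)+\tfrac a2(\zeta-x)^2\big]:\ \zeta\text{ is a rounding of }x\Big\}.$$
The function $Q_a\rho(x)+ax^2/2$ is the convex hull of $\rho(x)+ax^2/2$. Since the latter grows superlinearly, the hull is closed and the infimum is attained whenever it is finite (Rockafellar and Wets, 1998, Corollary 3.47). For $\mu>0$, let
$$c^*=\sup\big\{Q_L\rho(x)-Q_\mu\bar\rho(x)\ :\ Q_\mu\bar\rho(x)<\infty\big\}. \tag{7}$$

**Corollary 5** *Suppose that $\mu>0$, $c^*<\infty$ and $\|g_t\|\le G$. For a suitable $r$ and rounding, Eq. (3) guarantees, for all $\|u\|\le D$,*
$$\mathbb E\sum_{t=1}^T\big[\phi_t(w_t)+\rho(w_t)-\phi_t(u)-\bar\rho(u)\big]\le c^*dT+GD\sqrt T. \tag{8}$$

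**Proof:** Take $r(x)=\sum_i[Q_\mu\bar\rho(x_i)+\mu x_i^2/2]$, which is at most $\bar\rho(x)+\frac\mu2\|x\|^2$. Round each coordinate by a law attaining $Q_L\rho(x_i)$. Then Eq. (4) holds with $c=c^*d$. ■

Section 7 shows that $c^*$ is optimal for every such pair of penalties.

## 5 Logarithmic Regret Above the Threshold

The function $N_k^2$ is not strongly convex; for $k=1$ it is the squared $\ell_1$-norm. We restore curvature by enlarging the set of weights in Eq. (6) slightly, without increasing the regularizer at any $k$-sparse point.

Fix $\varepsilon\in(0,1]$ and put $\ell=\ln(ed/k)$. We use either of two setups.

| Setup | $\chi(\pi)$ | $\lVert\cdot\rVert_\circ$ | $M$ |
|---|---|---|---|
| Euclidean | $(\pi+\varepsilon\pi^2)/(1+\varepsilon)$ | $\lVert\cdot\rVert$ | $4/\varepsilon$ |
| High-dimensional | $\pi^b$, with $b=1+\varepsilon/(2\ell)$ | $\lVert\cdot\rVert_{(k)}$ | $20\ell/\varepsilon$ |

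Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|_\circ$, so that $\|\cdot\|_*\ge\|\cdot\|$. Define
$$\Pi=\Big\{\pi\in[0,1]^d:\sum_i\chi(\pi_i)\le k\Big\},\qquad h(y)=\frac12\max_{\pi\in\Pi}\sum_i\pi_i\sigma_i(y)^2, \tag{9}$$
and let $\psi$ be the convex conjugate of $h$.

**Lemma 6** *In both setups:*

*(a) Every $\pi\in\Pi$ satisfies $\sum_i\pi_i\le(1+\varepsilon)k$. Every $k$-sparse $u$ satisfies $\psi(u)\le\frac12\|u\|^2$.*

*(b) The function $h$ is convex and differentiable. If $y=\sum_i\sigma_ia_i$ and $\pi$ attains the maximum in Eq. (9), then $x=\nabla h(y)$ has coefficients $x_i=\pi_i\sigma_i$ in the same atoms, and $2\psi(x)=\sum_ix_i^2/\pi_i$.*

*(c) For all $y,z$, we have $h(y+z)\le h(y)+\langle\nabla h(y),z\rangle+\frac M2\|z\|_\circ^2$. Consequently, for $x=\nabla h(y)$ and all $x'$,*
$$\psi(x')-\psi(x)-\langle y,x'-x\rangle\ge\frac1{2M}\|x'-x\|_*^2. \tag{10}$$

**Proof:** The bound on $\sum_i\pi_i$ is immediate in the Euclidean setup. In the other, Hölder's inequality gives
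$$\sum_i\pi_i\le k(d/k)^{1-1/b}\le ke^{\varepsilon/2}\le(1+\varepsilon)k.$$
The set $\Pi$ contains the indicator of every $k$-element set, so $h\ge\frac12\|\cdot\|_{(k)}^2$. For $k$-sparse $u$ we have $\langle y,u\rangle\le\|y\|_{(k)}\|u\|$, and (a) follows.

For (b) and (c), identify vectors with diagonal matrices. By von Neumann's trace inequality, $h(y)$ is the maximum of $\frac12\operatorname{tr}(y^\top Py)$ over symmetric $P$ whose eigenvalue vector lies in $\Pi$. Hence $h$ is convex.

*A separable majorant.* Fix $y$. Slater's condition provides a multiplier $\lambda\ge0$ such that
$$h(y')\le\frac{\lambda k}2+\sum_i\omega(\sigma_i(y')),\qquad \omega(t)=\frac12\max_{0\le p\le1}\big[pt^2-\lambda\chi(p)\big], \tag{11}$$
for all $y'$, with equality at $y'=y$. If $\lambda=0$, then $\omega(t)=t^2/2$, and the optimal weights equal one wherever $\sigma_i(y)\neq0$. In that case $\|y\|_0\le k$.

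If $\lambda>0$, the maximizer $\pi(t)$ in Eq. (11) is unique and $\pi_i=\pi(\sigma_i(y))$. For some $\tau>0$ it equals, in the two setups respectively,
$$\pi(t)=\min\Big\{1,\frac{(t^2/\tau^2-1)_+}{2\varepsilon}\Big\},\qquad \pi(t)=\min\big\{1,(|t|/\tau)^{4\ell/\varepsilon}\big\}. \tag{12}$$
We have $\omega(0)=0$ and $\omega'(t)=t\pi(t)$, which is Lipschitz. In the first setup $\omega''\le3+1/\varepsilon\le C:=4/\varepsilon$ almost everywhere. In the second, $\omega''(t)\le C\pi(t)$ with $C:=5\ell/\varepsilon$. The bound $\omega''\le C$ also holds when $\lambda=0$.

*Passing to matrices.* Let
$$A=\begin{pmatrix}0&y\\y^\top&0\end{pmatrix},\qquad Z=\begin{pmatrix}0&z\\z^\top&0\end{pmatrix}.$$
Let $(\alpha_j,q_j)$ and $(\alpha_i',q_i')$ be orthonormal eigensystems of $A$ and $A+Z$, and put $x=\sum_i\omega'(\sigma_i)a_i=\sum_i\pi_i\sigma_ia_i$. Then $\operatorname{tr}\omega(A)=2\sum_i\omega(\sigma_i)$ and $\operatorname{tr}(\omega'(A)Z)=2\langle x,z\rangle$. By Eq. (11),
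$$2\big[h(y+z)-h(y)-\langle x,z\rangle\big]\le\sum_{i,j}\langle q_i',q_j\rangle^2\big[\omega(\alpha_i')-\omega(\alpha_j)-\omega'(\alpha_j)(\alpha_i'-\alpha_j)\big]. \tag{13}$$
Since $(\alpha_i'-\alpha_j)\langle q_i',q_j\rangle=\langle q_i',Zq_j\rangle$, the right side is at most $\frac C2\|Z\|^2=C\|z\|^2$. As $h$ is convex, it is therefore differentiable, with $\nabla h(y)=x$ and a Lipschitz gradient. The identity $\psi(x)=\langle x,y\rangle-h(y)$ completes (b). We have also proved the first claim of (c) in the Euclidean setup.

*The high-dimensional bound.* Suppose that $\|y\|_0=d$, so $\lambda>0$. The function $\pi(t)$ is nondecreasing in $|t|$. Each bracket on the right of Eq. (13) is thus at most $\frac C2(\pi(\alpha_i')+\pi(\alpha_j))(\alpha_i'-\alpha_j)^2$, and the sum is at most
$$\frac C2\operatorname{tr}\big[(\pi(A+Z)+\pi(A))Z^2\big].$$
Scale $z$ toward zero. If the second derivative of $h$ at $y$ in direction $z$ exists, it is at most
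$$C\operatorname{tr}\big(\pi(A)Z^2\big)\le2C\sum_i\pi_i\sigma_i(z)^2\le4C\|z\|_{(k)}^2=M\|z\|_{(k)}^2.$$
Here we used $\pi(0)=0$, the trace inequality, $\pi_i\le1$ and $\sum_i\pi_i\le2k$.

All but finitely many points on a line through $y$ also have $\|\cdot\|_0=d$. Since $\nabla h$ is Lipschitz, we can integrate the bound twice along the line. This proves the first claim of (c) when $\|y\|_0=d$, and continuity extends it to all $y$.

Finally, Eq. (10) follows by inserting this upper bound on $h$ into $\psi(x')=\sup_z[\langle x',y+z\rangle-h(y+z)]$. ■

By Lemmas 3 and 6, for each $\gamma\ge1$ the point $x=\nabla h(y)$ has a rounding with
$$\|w\|_0\le\lceil(1+\varepsilon)\gamma k\rceil,\qquad \mathbb E\|w-x\|^2=\frac{2\psi(x)-\|x\|^2}{\gamma}. \tag{14}$$
We call it the *$\gamma$-rounding* of $x$.

**Theorem 7** *Let $\mu>0$. Put $y_0=0$ and $y_t=-\frac1{\mu t}\sum_{j\le t}g_j$, and play the $\kappa$-rounding $w_t$ of $x_t=\nabla h(y_{t-1})$. Then $\|w_t\|_0\le\lceil(1+\varepsilon)\kappa k\rceil$. If $\|g_t\|_\circ\le G$ for all $t$, then for every $k$-sparse $u$,*
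$$R(T,u)\le\frac{2MG^2}{\mu}(1+\ln T).$$

**Proof:** By Eq. (14), Eq. (4) holds at each $x_t$ with $r=\mu\psi$, $\rho=0$ and $c=0$. Put $z_t=-g_t/\mu$. Eq. (5) and Lemma 6(a) give
$$R(T,u)\le\mu\,\mathbb E\sum_{t=1}^T\big[\psi(x_t)-\langle z_t,x_t\rangle+\langle z_t,u\rangle-\psi(u)\big].$$
The terms containing $u$ sum to at most $Th(y_T)$. Since $y_t-y_{t-1}=(z_t-y_{t-1})/t$, Lemma 6(c) yields
$$\begin{aligned}
\psi(x_t)-\langle z_t,x_t\rangle&=-h(y_{t-1})-\langle x_t,z_t-y_{t-1}\rangle\\
&\le(t-1)h(y_{t-1})-t\,h(y_t)+\frac M{2t}\|z_t-y_{t-1}\|_\circ^2.
\end{aligned}$$
Sum over $t$ and use $\|z_t-y_{t-1}\|_\circ\le2G/\mu$. ■

If the gradients are bounded by $G_\infty$ in the $\ell_\infty$-norm or the spectral norm, the high-dimensional setup gives regret at most $40\,G_\infty^2\,k\ln(ed/k)(1+\ln T)/(\varepsilon\mu)$.

## 6 Stochastic and Batch Convergence Results

We now minimize one differentiable function $F$, which need not be convex. Let $L\ge\mu>0$, $\kappa=L/\mu$ and $\varepsilon\in(0,1]$, and put
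$$s=\lceil(1+\varepsilon)^2\kappa k\rceil,\qquad s'=\lceil16\kappa k/\varepsilon\rceil .$$
Gradients will be taken at $s'$-sparse points, and outputs will be $s$-sparse. We assume that whenever $\|w\|_0\le s'$, $\|u\|_0\le k$ and $\|v\|_0\le s$,
$$\begin{aligned}
F(u)&\ge F(w)+\langle\nabla F(w),u-w\rangle+\tfrac\mu2\|u-w\|^2,\\
F(v)&\le F(w)+\langle\nabla F(w),v-w\rangle+\tfrac L2\|v-w\|^2.
\end{aligned} \tag{15}$$

Fix a $k$-sparse comparator $u$. At $w_t$ the oracle returns $\hat g_t=\nabla F(w_t)+\xi_t$. Conditionally on the past, we assume
$$\mathbb E\xi_t=0,\qquad \mathbb E\|\xi_t\|_\circ^2\le\nu_0^2+\nu_1^2\|w_t-u\|^2. \tag{16}$$
Eq. (15) forces $\nabla F$ to grow at most linearly on $s'$-sparse points, so the expectations below are finite.

Starting from $y_0=0$, we iterate
$$x_t=\nabla h(y_t),\qquad w_t=P_{s'}(x_t),\qquad y_{t+1}=\frac{n_ty_t+w_t-\hat g_t/\mu}{n_t+1}. \tag{17}$$
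This is a COMID step with mirror map $\psi$, regularizer $\mu\psi$, step size $1/(\mu n_t)$ and gradient $\hat g_t-\mu w_t$. The candidate output $v_{t+1}$ is either the $(1+\varepsilon)\kappa$-rounding of $x_{t+1}$ or, when exact gradients are available, $P_s(w_t-\nabla F(w_t)/L)$. Both are $s$-sparse.

The analysis tracks two nonnegative quantities,
$$B_t=\psi(u)-\psi(x_t)-\langle y_t,u-x_t\rangle,\qquad V_t=2\psi(x_t)-\|x_t\|^2 .$$

**Lemma 8** *Assume Eqs. (15) and (16), and let $n_t\ge4M\kappa+8M^2\nu_1^2/\mu^2$. For either choice of $v_{t+1}$,*
$$\mathbb EF(v_{t+1})-F(u)\le\mu\,\mathbb E\big[(n_t+\tfrac12)B_t-(n_t+1)B_{t+1}\big]+\frac{\mu\varepsilon}{32}\,\mathbb E\big[5V_t-8V_{t+1}\big]+\frac{M\nu_0^2}{\mu n_t}.$$

**Proof:** Drop the index $t$, and mark index $t+1$ by a prime. The $(8\kappa/\varepsilon)$-rounding of $x$ is $s'$-sparse. Since $w$ is a nearest such point, Eq. (14) gives
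$$\|w-x\|^2\le\frac{\varepsilon V}{8\kappa}. \tag{18}$$

Average the upper bound in Eq. (15) over the rounding of $x'$, and subtract the lower bound. Writing $\mathbb E_v$ for this average,
$$\mathbb E_vF(v')-F(u)\le\langle\nabla F(w),x'-u\rangle+\frac L2\|x'-w\|^2+\frac{\mu V'}{2(1+\varepsilon)}-\frac\mu2\|u-w\|^2 .$$
The same inequality holds for the deterministic choice of $v'$, which minimizes that upper bound over all $s$-sparse points.

By Lemma 6(a) and the definition of $V'$,
$$\tfrac12\|x'-w\|^2-\tfrac12\|u-w\|^2\le\psi(x')-\psi(u)-\tfrac12V'-\langle w,x'-u\rangle .$$
By Eq. (18), $\frac{L-\mu}2\|x'-w\|^2\le L\|x'-x\|^2+\mu\varepsilon V/8$. Since $\varepsilon\le1$, these bounds combine to give
$$\begin{aligned}
\mathbb E_vF(v')-F(u)\le{}&\langle\nabla F(w)-\mu w,x'-u\rangle+\mu\psi(x')-\mu\psi(u)\\
&+L\|x'-x\|^2+\frac{\mu\varepsilon}8V-\frac{\mu\varepsilon}4V'.
\end{aligned} \tag{19}$$

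The update says that $\hat g-\mu w=\mu[n(y-y')-y']$. Also
$$\langle y-y',x'-u\rangle=B-B'-\big[\psi(x')-\psi(x)-\langle y,x'-x\rangle\big].$$
Hence, by Eq. (10),
$$\langle\hat g-\mu w,x'-u\rangle+\mu\psi(x')-\mu\psi(u)\le\mu\big[nB-(n+1)B'\big]-\frac{\mu n}{2M}\|x'-x\|_*^2 .$$
Half of the last term cancels $L\|x'-x\|^2$ in Eq. (19), because $n\ge4M\kappa$.

Replacing $\hat g$ by $\nabla F(w)$ adds $-\langle\xi,x-u\rangle-\langle\xi,x'-x\rangle$. The first of these has mean zero. The second, together with the remaining half of the quadratic term, is at most $M\|\xi\|_\circ^2/(\mu n)$.

Finally, Eqs. (10) and (18) give $\|w-u\|^2\le4MB+\varepsilon V/(4\kappa)$. As $M\nu_1^2/(\mu n)\le\mu/(8M)$, the conditional mean of $M\|\xi\|_\circ^2/(\mu n)$ is at most
$$\frac{M\nu_0^2}{\mu n}+\frac{\mu B}2+\frac{\mu\varepsilon V}{32}.$$
Taking expectations in Eq. (19) completes the proof. ■

**Theorem 9** *Assume Eq. (15), and let $u$ be $k$-sparse.*

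*(a) Assume also Eq. (16). Take $n_0=4M\kappa+8M^2\nu_1^2/\mu^2$ and $n_t=n_0+t/4$. Choose $t\in\{0,\dots,T-1\}$ with probability proportional to $4n_t+3$, and return the rounded point $\hat v=v_{t+1}$. Then*
$$\mathbb EF(\hat v)-F(u)\le\frac{10M\nu_0^2}{\mu T}+\frac{5n_0^2\mu\|u\|^2}{T^2}.$$

*(b) With exact gradients, use the Euclidean setup, $n_t=16\kappa/\varepsilon$, and the deterministic choice of $v_{t+1}$. Then*
$$\min_{1\le t\le T}F(v_t)-F(u)\le\frac{\mu\|u\|^2}{4\big[(1+\varepsilon/(33\kappa))^T-1\big]}.$$

**Proof:** Suppose that positive weights $m_t$ satisfy
$$m_{t+1}(n_{t+1}+\tfrac12)=m_t(n_t+1),\qquad 5m_{t+1}\le8m_t.$$
We have $V_0=0$ and $B_0\le\frac12\|u\|^2$. The weighted sum of the inequalities in Lemma 8 therefore gives
$$\sum_{t<T}m_t\big[\mathbb EF(v_{t+1})-F(u)\big]\le\frac\mu2\,m_0\big(n_0+\tfrac12\big)\|u\|^2+\frac{M\nu_0^2}\mu\sum_{t<T}\frac{m_t}{n_t}.$$

For (a), take $m_t=4n_t+3$. Since $n_0\ge16$, both conditions on the weights hold, $m_t\le5n_t$, and $m_0(n_0+\frac12)\le5n_0^2$. Divide by $\sum_{t<T}m_t\ge T^2/2$.

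For (b), we have $\nu_0=\nu_1=0$. Take $m_t=q^t$ with $q=1+1/(2n_0+1)\ge1+\varepsilon/(33\kappa)$, and divide by $\sum_{t<T}m_t=(2n_0+1)(q^T-1)$. ■

Part (b) reaches accuracy $\delta$ in $O\big(1+(\kappa/\varepsilon)\log(1+\mu\|u\|^2/\delta)\big)$ iterations. The rank of its output does not depend on $\delta$.

## 7 Lower Bounds

A *black-box learner* accesses its loss through a local oracle, whose answer depends only on the function in an arbitrarily small neighborhood of the query. Values and derivatives are examples. The learner may be randomized, may use unlimited computation, and may query arbitrary points at any time. In our instances the loss is the same in every round. We let $N$ bound the total number of queries and plays. The case $T=1$ is batch optimization with $N-1$ queries.

The construction lowers a fixed convex function near a hidden point while leaving it unchanged at typical queries. For $\varrho>0$, let
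$$H(v)=\max_{\|y\|\le\varrho}\big[\langle y,v\rangle-\tfrac12\|y\|^2\big]$$
be the Huber function. It is convex, radial and nonnegative, and equals $\frac12\|v\|^2$ for $\|v\|\le\varrho$. Its gradient is $1$-Lipschitz and has norm at most $\varrho$.

**Lemma 10** *For a point $z$ and $\delta>0$, let $H_z(v)=\min_{0\le\theta\le1}[H(v-\theta z)+\theta\delta]$.*

*(a) The function $H_z$ is convex, and its gradient is $1$-Lipschitz with norm at most $\varrho$. Moreover, $H_z(z)\le\delta$ and $H_z\ge H-\varrho\|z\|$.*

*(b) Let $z$ be random, with $\Pr(\langle y,z\rangle\ge\delta)\le p$ for every fixed $y$ of norm at most $\varrho$. If an algorithm produces at most $N$ points using a local oracle for $H_z$, then with probability at least $1-Np$ we have $H_z=H$ at all of them.*

**Proof:** Partial minimization preserves convexity. If $\theta$ is optimal at $v$, then $H(\cdot-\theta z)+\theta\delta$ lies above $H_z$ and touches it at $v$. Hence
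$$H_z(v+e)\le H_z(v)+\langle\nabla H(v-\theta z),e\rangle+\tfrac12\|e\|^2\quad\text{for all }e,$$
which gives the claims about the gradient. Taking $\theta=1$ gives $H_z(z)\le\delta$. The last inequality holds because $H$ is $\varrho$-Lipschitz.

For (b), the objective is convex in $\theta$, with derivative $\delta-\langle\nabla H(v),z\rangle$ at zero. Thus $H_z=H$ on the open set where $\langle\nabla H(v),z\rangle<\delta$. Fix the algorithm's random choices and run it on $H$. The resulting points do not depend on $z$, so with probability at least $1-Np$ they all lie in this open set. On that event, induction shows that the run on $H_z$ is identical. ■

**Theorem 11** *Let $L>\mu\ge0$, $k\le s<\kappa k$ and $\delta\in(0,1)$. Consider either of the cases*
$$\begin{aligned}
&\mathbb R^d\text{ with }d\ge90k/\delta^4,&&N\le\delta\big(\delta^4d/(90k)\big)^{\delta^2k/4};\\
&\mathbb R^{d\times d}\text{ with }d\ge4k/\delta^2,&&N\le\delta\exp\big(\delta^2(d-2)k/384\big).
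\end{aligned}$$
*For every black-box learner with $s$-sparse plays, there are a loss $\phi=f+\frac\mu2\|\cdot\|^2$ and a $k$-sparse $u$ of norm one such that*
$$R(T,u)\ge\frac T2\Big(\frac{Lk}s-\mu\Big)-2\beta\delta T.$$
*Here $f$ is convex, and its gradient is $\beta$-Lipschitz with norm at most $2L\sqrt{d/k}$.*

**Proof:** Put $\gamma=s/k$ and $\varrho=1$. Let $J$ be the all-ones vector or the identity matrix. We will draw a random $k$-sparse $u$ with $\|u\|=1$ and $\langle J,u\rangle=\sqrt k$, and use
$$\phi_u(w)=\beta H_u(w)+\frac\mu2\|w\|^2-\frac L{\gamma\sqrt k}\langle J,w\rangle .$$
The regularity claims follow from Lemma 10(a), which also gives
$$\phi_u(u)\le\beta\delta+\frac\mu2-\frac L\gamma.$$

Let $\phi_0$ be the same function with $H$ in place of $H_u$. If $w$ is $s$-sparse, then $\langle J,w\rangle\le\sqrt s\|w\|$, so
$$\phi_0(w)\ge\beta H(w)+\frac\mu2\|w\|^2-\frac L{\sqrt\gamma}\|w\|\ge-\frac L{2\gamma}.$$
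The last step holds because the middle expression is a convex function of $\|w\|$ that is stationary at $\|w\|=1/\sqrt\gamma\le1$.

Suppose that Lemma 10(b) applies with $Np\le\delta$. Since $\phi_u\ge\phi_0-\beta$ everywhere, each play then satisfies
$$\mathbb E\big[\phi_u(w_t)-\phi_u(u)\big]\ge\frac L{2\gamma}-\frac\mu2-2\beta\delta .$$
Summing over $t$ and fixing a suitable $u$ proves the theorem. It remains to bound $p$. Fix $y$ with $\|y\|\le1$.

*Vectors.* Choose one coordinate uniformly and independently from each of $k$ disjoint blocks of size $\lfloor d/k\rfloor$. Let $u$ equal $1/\sqrt k$ on these coordinates and zero elsewhere.

Call a coordinate heavy if $|y_i|>\delta/(2\sqrt k)$. There are at most $4k/\delta^2$ heavy coordinates. The number $X$ of them that are chosen is a sum of independent indicators, with $\mathbb EX\le8k^2/(\delta^2d)$. Since $\langle y,u\rangle\le\delta/2+\sqrt{X/k}$, the event $\langle y,u\rangle\ge\delta$ requires $X\ge j:=\lceil\delta^2k/4\rceil$. Its probability is at most
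$$\frac{(\mathbb EX)^j}{j!}\le\Big(\frac{32ek}{\delta^4d}\Big)^j\le\Big(\frac{90k}{\delta^4d}\Big)^{\delta^2k/4}.$$

*Matrices.* Let $u=OPO^\top/\sqrt k$, where $P$ is a fixed orthogonal projection of rank $k$ and $O$ is uniform on $SO(d)$. Then
$$\mathbb E\langle y,u\rangle=\frac{\sqrt k\operatorname{tr}y}d\le\sqrt{k/d}\le\frac\delta2.$$
As a function of $O$, the quantity $\langle y,u\rangle$ is $(2/\sqrt k)$-Lipschitz in the Frobenius norm. A $K$-Lipschitz function on $SO(d)$ exceeds its mean by $t$ with probability at most $\exp(-(d-2)t^2/(24K^2))$ (Meckes, 2019, Theorem 5.17). Taking $t=\delta/2$ gives $p=\exp(-\delta^2(d-2)k/384)$.

In both cases $Np\le\delta$. ■

For fixed $L$, $\mu$ and $\delta$, we may take $d/k$ to be a large constant. Then $G$ and $D$ are constants, and Theorems 4 and 11 determine the best average regret up to $2\beta\delta+O(1/\sqrt T)$, for budgets $N$ as large as $e^{\Omega(k)}$. The same construction shows that Corollary 5 is tight.

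**Theorem 12** *Let $\mu>0$, and let $\rho,\bar\rho$ be as in Eq. (7), with $c^*<\infty$. For every $\epsilon>0$ there are positive constants $c,C,d_0$, depending only on $\rho,\bar\rho,L,\mu,\epsilon$, with the following property. For $d\ge d_0$ and every black-box learner on $\mathbb R^d$ with $N\le e^{cd}$, there are a loss and a comparator with $G,D\le C\sqrt d$ for which the left side of Eq. (8) is at least $(c^*-\epsilon)dT$.*

**Proof:** Choose $x_0$ with $Q_L\rho(x_0)-Q_\mu\bar\rho(x_0)\ge c^*-\epsilon$, and write $Q=Q_L\rho(x_0)$. The convex hull of $\rho(t)+\frac L2(t-x_0)^2$ is closed and equals $Q$ at $x_0$. Hence there is a slope $a$ such that
$$\rho(t)+\frac L2(t-x_0)^2-a(t-x_0)\ge Q-\epsilon\qquad\text{for all }t. \tag{20}$$

Draw the coordinates of $u$ independently from a rounding that attains $Q_\mu\bar\rho(x_0)$. Put $z=u-x_0J$, where $J$ is the all-ones vector. The coordinates of $z$ have mean zero and are bounded by a constant $A>0$. With $\delta=\epsilon d$, $\varrho=K\sqrt d$ and $v=w-x_0J$, define
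$$\phi_u(w)=\beta H_z(v)+\frac\mu2\|v\|^2-a\langle J,v\rangle .$$
This loss has the required form, with $G,D=O(\sqrt d)$ for constant $K$. By Lemma 10(a),
$$\mathbb E\big[\phi_u(u)+\bar\rho(u)\big]\le d\big(Q_\mu\bar\rho(x_0)+\beta\epsilon\big).$$

Define $\phi_0$ with $H$ in place of $H_z$. We claim that $\phi_0+\rho\ge d(Q-\epsilon)$ everywhere if $K$ is a large enough constant. For $\|v\|\le\varrho$, this is Eq. (20) summed over coordinates. For $\|v\|>\varrho$, it follows from $\phi_0+\rho\ge\frac\mu2\|v\|^2-|a|\sqrt d\|v\|$.

By Hoeffding's inequality, Lemma 10(b) applies with $p=\exp(-\epsilon^2d/(2A^2K^2))$. Also $\phi_u\ge\phi_0-\beta KAd$ everywhere. Averaged over $u$, the regret in each round is therefore at least
$$d\big[c^*-(2+\beta)\epsilon-\beta KANp\big].$$
With $c=\epsilon^2/(4A^2K^2)$, the last term in the bracket tends to zero as $d$ grows. Rescale $\epsilon$ and fix a suitable $u$. ■

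## 8 Special Cases and Derived Algorithms

### 8.1 Computing the updates

If $\|y\|_0\le k$, then $\nabla h(y)=y$. Otherwise the weights are given by Eq. (12), with $\tau$ chosen so that $\sum_i\chi(\pi(\sigma_i(y)))=k$. Between consecutive breakpoints, this equation is quadratic in $\tau^{-2}$ in the Euclidean setup and linear in a power of $\tau$ in the other. It can be solved by sorting and scanning. The $\gamma$-rounding is then
$$w=\sum_{i\in S}\frac{1+(\gamma-1)\pi_i}{\gamma}\,\sigma_i(y)\,a_i ,$$
with $S$ drawn as in Lemma 3.

An update thus costs $O(d\log d)$ operations for vectors, and a constant number of singular value decompositions for matrices. The same holds for the proximal step in Theorem 4 (McDonald et al., 2016). For $k=1$, the high-dimensional $\psi$ is half a squared $\ell_p$-norm or Schatten $p$-norm with $p$ close to one. It then belongs to the family of mirror maps used by Duchi et al. (2010).

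### 8.2 The $\ell_0$ penalty

Let $\mu>0$, $\rho=\lambda\|\cdot\|_0$ and $\bar\rho=\bar\lambda\|\cdot\|_0$ on $\mathbb R^d$. In one coordinate,
$$Q_a\rho(x)=\lambda-\big(\sqrt\lambda-\sqrt{a/2}\,|x|\big)_+^2,$$
whose derivative for $x>0$ is $(\sqrt{2a\lambda}-ax)_+$. Comparing derivatives shows that $c^*=0$ exactly when $\bar\lambda\ge\kappa\lambda$. By Corollary 5 and Theorem 12, vanishing average regret with subexponentially many oracle calls is possible exactly when the comparator pays at least $\kappa$ times the learner's price per nonzero weight.

At equality, the regularizer in Corollary 5 equals $\sqrt{2L\lambda}\,\|x\|_1$ on the box $\|x\|_\infty\le\sqrt{2L\lambda}/\mu$. Within that box, the method is $\ell_1$-regularized COMID with unbiased rounding of its small coordinates.

### 8.3 Linear prediction with bounded features

For dense features, the smoothness constant of a single loss can grow with $d$. In $\mathbb R^d$ this can be avoided if sparsity is required only in expectation.

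**Corollary 13** *Let $\mu>0$. Let each $f_t$ be convex and differentiable, with $\partial_if_t$ being $\beta_1$-Lipschitz in coordinate $i$. In Theorem 7, use $\gamma=1+2\beta_1/\mu$, and sample the coordinates independently with the probabilities $p_i$ of Lemma 3. Then $\mathbb E\|w_t\|_0\le(1+\varepsilon)\gamma k$, and the same regret bound holds.*

**Proof:** The variance and expected support size depend only on the marginals $p_i$. Let $w^{(i)}$ be $w$ with coordinate $i$ replaced by $x_i$. It is independent of $w_i$, so
$$\mathbb E\langle\nabla f(w),w-x\rangle=\sum_i\mathbb E\big[(\partial_if(w)-\partial_if(w^{(i)}))(w_i-x_i)\big]\le\beta_1\mathbb E\|w-x\|^2 .$$
Together with convexity, this gives the conclusion of Lemma 1 with $\beta=2\beta_1$. The proof of Theorem 7 is otherwise unchanged. ■

For ridge-regularized logistic loss with features in $[-1,1]^d$, we can take $\beta_1=1/4$ and $G^2=k$ in the high-dimensional setup.

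As a stochastic example, let $F(w)=\frac12\mathbb E(\langle X,w\rangle-Y)^2$, with $\|X\|_\infty\le1$ and $\mathbb EY^2<\infty$, and assume Eq. (15). The error of a single-sample gradient satisfies
$$\mathbb E\|\xi\|_{(k)}^2\le4k\,\mathbb E(\langle X,w\rangle-Y)^2\le16kF(u)+8kL\|w-u\|^2 .$$
After one pass over $T$ samples, Theorem 9(a) returns a predictor with at most $\lceil(1+\varepsilon)^2\kappa k\rceil$ nonzero weights. Its expected excess risk over any $k$-sparse $u$ is
$$O\Big(\frac{F(u)\,k\ln(ed/k)}{\varepsilon\mu T}\Big)$$
plus the $T^{-2}$ term of that theorem. Neither a linear model for $Y$ nor sparsity of the unconstrained minimizer is assumed.
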